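# Beyond Karhunen–Loève: The Optimal Error of Gaussian Process Prior Selection in Finite Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a Bayesian neural network is often tuned to resemble a given Gaussian process (GP). Adams, Patanè, Lahijanian and Laurenti do this by minimizing a certified upper bound on the 2-Wasserstein distance. We determine, up to universal constants, how small the distance itself can be, for every centered GP and every width. Suppose the GP has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the last layer has $n$ centered Gaussian parameters. The least squared distance, over all choices of the earlier layers, has order
$$\frac1n\sum_{k\ge1}\min\Big\{\lambda_{n+k},\ \frac{k}{\lambda_1^{-1}+\dots+\lambda_n^{-1}}\Big\}.$$
The optimal distance is always at least $\sqrt{2n}$ times smaller than the Karhunen–Loève truncation error, which the certified bound can never go below. We also solve the problem for networks with i.i.d. neurons. Finally, for sufficiently smooth periodic Matérn processes, we attain the optimal order with tanh networks of width $n$ and depth $O(\log n)$.

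## 1 Introduction

Beliefs about an unknown function are easy to express through a GP and hard to express through the weights of a stochastic neural network (SNN). A standard remedy is to fix a GP and adjust the weight distribution until the two models are close (Flam-Shepherd et al., 2017; Tran et al., 2022).

Adams et al. (2026) gave this procedure a formal guarantee. They approximate a finite SNN by a Gaussian mixture, bound the error in the 2-Wasserstein distance, and minimize the resulting bound on the distance to the target. Their guarantee does not say whether a much better prior of the same size exists. We therefore ask: *how close can a network of given width come to a given GP, and how much is lost by optimizing the certificate in place of the distance?*

There is a natural guess. Given its hidden layers, a network with $n$ Gaussian output parameters is a GP of rank at most $n$, and the best such GP is the $n$-term Karhunen–Loève truncation. We show that this guess describes the certificate exactly and is always too pessimistic for the distance. For Brownian motion on $[0,1]$, the truncation error is asymptotic to $1/(\pi\sqrt n)$. The optimal error lies between $0.176/n$ and $0.226/n$ for large $n$.

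Our contributions are the following.

- We characterize the optimal error for every spectrum and width (Theorem 5). The lower bound allows any depth, activation and hidden weight distribution. For power-law spectra, our bounds agree asymptotically within a factor $\sqrt e$.
- We show that the objective of Adams et al. favors a prior whose true error is at least $\sqrt{2n}$ times the optimum (Corollary 4).
- We characterize the optimal error for i.i.d. neurons (Theorem 8). This identifies the targets for which non-i.i.d. parameters are needed.
- We realize the optimum by tanh networks with Gaussian weights in which every layer is narrow (Theorem 10).

### 1.1 Related Works

Other constructions of GP-like priors use ridgelet transforms (Matsubara et al., 2021), learned activations (Sendera et al., 2024) or Mercer expansions (Alberts and Bilionis, 2025). They do not determine the best attainable distance. The optimality of truncation for a fixed feature space is classical. See Bréchet et al. (2023) for its Wasserstein form and Ferko and Mutchler (2026) for an application to finite-width networks. The non-Gaussian effect of narrow layers is studied by Agrawal et al. (2020) and Zavatone-Veth and Pehlevan (2021).

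Quantitative central limit theorems compare one i.i.d. network with its own infinite-width limit. At finitely many inputs, the rate $n^{-1/2}$ of Basteri and Trevisan (2024) improves to $1/n$ for nondegenerate kernels (Trevisan, 2023; Celli and Peccati, 2025). Favaro et al. (2025) prove that $1/n$ is optimal at a single input. For upper bounds in function space, see that work, Eldan et al. (2021) and Wiederhold et al. (2026). Here the target is fixed and the network is optimized. To our knowledge, no matching bounds were known for this problem.

Our lower bound adapts the score argument behind the Cramér–Rao inequality. Our construction selects eigendirections at random, a device also used for unbiased low-rank approximation by Benzing et al. (2019).

## 2 Notation

We write $\|\cdot\|$ for a Hilbert norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive universal constants, and $u\asymp v$ means $cv\le u\le Cv$. In statements about one particular kernel, implied constants may depend on that kernel. The length of a standard Gaussian vector in $\mathbb R^n$ is denoted by $\chi_n$.

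## 3 Preliminaries

### 3.1 Gaussian Processes

Let $\mathcal X\subset\mathbb R^d$ be compact, equipped with a finite Borel measure, and let $H=L^2(\mathcal X)$. The counting measure on $D$ points gives $H=\mathbb R^D$, the setting of Adams et al. The target is a centered Gaussian element of $H$ with covariance $\Lambda$ and Karhunen–Loève expansion
$$G=\sum_j\sqrt{\lambda_j}\,g_je_j,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0.$$
The $e_j$ are orthonormal and the $g_j$ are independent standard Gaussians. A finite spectrum is padded with zeros. We split $G=G_{\le n}+G_{>n}$ after the $n$-th term and put
$$T_n=\sum_{j>n}\lambda_j .$$

### 3.2 Wasserstein Distance

The quantity $\mathbb W_2^2(f,G)$ is the infimum of $\mathbb E\|f-G\|^2$ over all couplings. We use the same notation for random elements and their laws. For $\lambda_j>0$, define the *whitened coordinates* of $f$ by $Y_j=\langle f,e_j\rangle/\sqrt{\lambda_j}$. Every coupling satisfies
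$$\mathbb E\|f-G\|^2\ge\sum_j\lambda_j\|Y_j-g_j\|_2^2,\tag{1}$$
with equality if $f$ lies in the closed span of these $e_j$.

For a mixture $q=\sum_i\pi_iq_i$ of Gaussians, the distance of Delon and Desolneux (2020) to the single Gaussian $G$ is given by
$$\mathbb{MW}_2^2(q,G)=\sum_i\pi_i\mathbb W_2^2(q_i,G).$$

## 4 Problem Formulation

### 4.1 Stochastic Neural Network Priors

**Definition 1 (Prior of Width $n$).** A prior of width $n$ is a random function
$$f=\sum_{i=1}^nz_i\phi_i,\tag{2}$$
where the *features* $(\phi_1,\dots,\phi_n)$ form a square-integrable random element of $H^n$, and $z\sim\mathcal N(0,I_n)$ is independent of them.

**Remark 2.** Consider an SNN of finite variance whose last layer has $n$ centered, jointly Gaussian parameters, independent of the other layers. It has the form (2), because the covariance of the last layer can be absorbed into the features. A bias counts as one parameter. Random variances can be absorbed too, so hierarchical Gaussian priors are included.

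### 4.2 Problem Statement

**Problem 1.** Given $G$ and $n$, determine
$$\Delta_n=\inf\{\mathbb W_2(f,G): f\text{ is a prior of width }n\}.$$

If $\lambda_{n+1}=0$, then $\Delta_n=0$. In Sections 5 and 6 we therefore assume $\lambda_{n+1}>0$. For a strictly positive definite kernel, this says that there are more than $n$ inputs.

#### 4.2.1 Approach Outline

Random features can point in any direction, so rank alone is not the obstruction. The obstruction is that (2) contains $\|z\|$ as an independent factor, with relative fluctuations of about $(2n)^{-1/2}$. All coordinates of $f$ share these fluctuations, whereas the coordinates of $G$ are independent. Bessel's inequality shows that $G$ can absorb the common factor in only $n$ coordinates' worth of directions. Our construction puts the remaining error where it costs least.

Section 5 examines the certificate and Section 6 solves Problem 1. Sections 7 and 8 treat restricted classes of networks. The proofs are in Appendix B.

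## 5 Limits of Certified Prior Selection

Adams et al. (2026, Section 7.2) compute a Gaussian mixture $q$ and a number $\hat{\mathbb W}_2\ge\mathbb W_2(f,q)$. Their certificate is
$$\mathbb W_2(f,G)\le\hat{\mathbb W}_2+\mathbb{MW}_2(q,G).\tag{3}$$
They select the prior by minimizing $\beta\hat{\mathbb W}_2+(1-\beta)\mathbb{MW}_2(q,G)$. Each component of $q$ comes from applying the last layer to fixed features, so its covariance has rank at most $n$.

**Proposition 3.** *Let $q$ be a mixture of $M$ Gaussians whose covariances have rank at most $n$. Then*
$$\mathbb{MW}_2^2(q,G)\ge T_n,\qquad\text{and}\qquad \mathbb W_2^2(q,G)\ge(\log2)\,T_{n+k}$$
*for every integer $k\ge\max\{1,2\log_2M\}$.*

Thus no refinement of the discretization brings (3) below $\sqrt{T_n}$. This also affects which prior is selected.

**Corollary 4 (of Proposition 3).** *Let $H=\mathbb R^D$, $\lambda_n>\lambda_{n+1}$ and $0<\beta<1$. Consider a class of SNN priors of width $n$ in which networks with deterministic hidden layers approximate $G_{\le n}$ arbitrarily well. Every minimizing sequence for the objective above converges in $\mathbb W_2$ to $G_{\le n}$. Its true error therefore tends to $\sqrt{T_n}$.*

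## 6 Optimal Priors of a Given Width

Define
$$h_n=\sum_{j\le n}\frac1{\lambda_j},\qquad S_n=\sum_{k\ge1}\min\Big\{\lambda_{n+k},\frac k{h_n}\Big\},$$
and, for real $N\ge1$,
$$E_N=\inf\Big\{\sum_j\lambda_j(1-t_j)^2:\ t_j\in[0,1],\ \sum_jt_j^2\le N\Big\}.$$

**Theorem 5.** *For every $G$ and every $n\ge1$ with $\lambda_{n+1}>0$,*
$$\frac{E_n}{2n+C\sqrt n}\le\Delta_n^2\le\frac{T_n}{2n}.\tag{4}$$
*Moreover, with universal constants,*
$$\Delta_n^2\asymp\frac{E_n}n\asymp\frac{S_n}n.\tag{5}$$

The upper bound in (4) comes from the features
$$\phi_i=\sqrt{\lambda_i}\,e_i+\frac{\mathbb E\chi_n}{n}\,G^{(i)}_{>n},\tag{6}$$
where the $G^{(i)}$ are independent copies of $G$. Each neuron carries one leading eigenfunction and its own sample of the tail.

When many eigenvalues near the cutoff are comparable, (6) can be far from optimal. To reach (5), we choose at random which directions to treat as the tail. A direction chosen with probability $p$ then contributes to the squared error in proportion to $p^2$, instead of $p$ (Lemma 12).

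**Remark 6.** The lower bound extends to a last layer $\mathcal N(\bar w,\Sigma)$ with $\Sigma$ invertible. We prove that $\mathbb W_2^2(f,G)\ge E_N/(2N+C\sqrt N)$ in this case, where $N=n+\frac12\bar w^T\Sigma^{-1}\bar w$.

For common kernels, (4) nearly or exactly determines the leading constant.

**Corollary 7 (of Theorem 5).**

*(a) If $j^b\lambda_j$ has a finite positive limit for some $b>1$, then*
$$\liminf_{n\to\infty}\frac{2n\Delta_n^2}{T_n}\ge\big[\Gamma(1+\tfrac1b)\,\Gamma(2-\tfrac1b)\big]^b\ge\frac1e .$$

*(b) Along any sequence $n\to\infty$ with $h_nT_n\to0$, we have $\Delta_n^2\sim T_n/(2n)$.*

**Example 1.** Brownian motion on $[0,1]$ has $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. Hence
$$\frac{1-o(1)}{4\sqrt2\,n}\le\Delta_n\le\frac{1+o(1)}{\pi\sqrt2\,n}.$$
The periodized RBF kernel on the circle has eigenvalues proportional to $e^{-\ell^2k^2/2}$, $k\in\mathbb Z$. It satisfies (b) along odd $n$, so (6) is asymptotically optimal there, including the constant.

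Replacing $\mathbb{MW}_2$ in (3) by the exact distance $\mathbb W_2$ is not a practical way to close the gap. If $\lambda_j\asymp j^{-b}$, Proposition 3 shows that a certificate of order $\Delta_n$ would still need $\log M=\Omega(n^{b/(b-1)})$.

## 7 Priors with I.I.D. Neurons

We say that (2) has *i.i.d. neurons* if its features are i.i.d. conditionally on some σ-field. This covers fully connected networks of any depth with i.i.d. weights in each layer, by conditioning on the layers before the last hidden one. Let $\Delta_n^{\rm iid}$ be the infimum in Problem 1 over such priors.

**Theorem 8.** *For every $G$ and every $n\ge1$,*
$$\frac c{n^2}\sum_{j\ge2}\min\{j,n\}\,\lambda_j\ \le\ (\Delta_n^{\rm iid})^2\ \le\ \frac5{n^2}\sum_{j\ge2}\min\{j,n\}\,\lambda_j .$$

**Remark 9.** With an additional output bias, the lower bound holds with $\lambda_{j+1}$ in place of $\lambda_j$. To see this, project orthogonally to the constants and use eigenvalue interlacing. Consequently, the rate $1/n$ known at finitely many inputs can hold in $L^2(\mathcal X)$ only if $\sum_jj\lambda_j<\infty$, whatever the activation or depth.

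The following table compares the orders of the three errors.

| Spectrum | Truncation $\sqrt{T_n}$ | $\Delta_n^{\rm iid}$ | $\Delta_n$ |
|---|---|---|---|
| $j^{-b}$, $1<b<2$ | $n^{-(b-1)/2}$ | $n^{-b/2}$ | $n^{-b/2}$ |
| $j^{-2}$ | $n^{-1/2}$ | $\sqrt{\log n}/n$ | $1/n$ |
| $j^{-b}$, $b>2$ | $n^{-(b-1)/2}$ | $1/n$ | $n^{-b/2}$ |
| $2^{-j}$ | $2^{-n/2}$ | $1/n$ | $2^{-n/2}/\sqrt n$ |
| $\Lambda=I_{n+r}$, $1\le r\le n$ | $\sqrt r$ | $1$ | $r/n$ |

## 8 Realization by Networks with Gaussian Weights

Definition 1 allows arbitrary features. We now show that the same errors are reached in the model of Adams et al., in which the layers are independent and each has jointly Gaussian, possibly deterministic, parameters.

The periodic Matérn process of smoothness $\nu$ on the $d$-dimensional torus is
$$G(x)=\operatorname{Re}\sum_{\omega\in\mathbb Z^d}\sigma_\omega\eta_\omega e^{\mathrm i\omega\cdot x},\qquad\sigma_\omega^2=(1+\|\omega\|^2)^{-\nu-d/2}.$$
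The real and imaginary parts of the $\eta_\omega$ are independent standard Gaussians. We use the uniform measure on the torus and present its points to the network as $(\cos x_l,\sin x_l)_{l\le d}$.

**Theorem 10.**

*(a) For every $G$, $n$ and $\epsilon>0$, some tanh SNN is a prior of width $n$ with $\mathbb W_2(f,G)\le\Delta_n+\epsilon$. Its parameters are independent Gaussians, and every layer has at most $n+d+3$ neurons.*

*(b) Let $G$ be periodic Matérn with $\nu>d/2$. Among tanh SNNs with a centered Gaussian last layer and at most $n$ neurons in each hidden layer, the optimal error has order*
$$n^{-\nu/d-1/2}.$$
*Depth $O(\log n)$ suffices to attain this order.*

In (b), the truncation error has order $n^{-\nu/d}$. Both constructions use hidden weights with nonzero means, whereas the experiments of Adams et al. set all means to zero. Our lower bounds cover that subclass, but we do not claim that it attains them.

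## 9 Conclusion

For networks with a centered Gaussian last layer, the best attainable distance to a GP is an explicit function of the width and the spectrum, up to universal constants. Certificates that condition on the hidden layers miss it by a factor of at least $\sqrt{2n}$. We have not determined the exact constant for power-law spectra, or the least depth needed when $\nu\le d/2$. Our results concern priors, and how much of the gain survives conditioning on data remains open.

## Appendix A. Properties of the Wasserstein Distance and of Gaussian Variables

We use four published facts.

**(F1)** The quantity $\mathbb W_2^2$ is jointly convex under mixtures (Villani, 2009, Theorem 4.8). Taking product couplings shows that it is also subadditive over independent orthogonal blocks.

**(F2)** For probability measures $p,p'$ on $\mathbb R^k$ (Peyre, 2018, Theorem 1),
$$\mathbb W_2(p,p')\le2\sup\Big\{\Big|\int\varphi\,d(p'-p)\Big|:\ \varphi\in C^1,\ \int\|\nabla\varphi\|^2dp\le1\Big\}.$$

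**(F3)** Let $X$ be real and centered, with $\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\varphi'(X)]$ for all smooth test functions $\varphi$. Then $\mathbb W_2(X,\mathcal N(0,1))\le\|\tau(X)-1\|_2$ (Ledoux et al., 2015, Proposition 3.1).

**(F4)** A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5). With Hölder's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, this gives $\|P\|_2\le9\|P\|_1$.

The next bound is classical.

**Lemma 11 (Variance of the Radius).** $\operatorname{Var}\chi_n\le1/2$.

*Proof.* Let $s_n=(\mathbb E\chi_n)^2/(n-\frac12)$, so that $s_n\to1$. Since $\mathbb E\chi_{n+2}=\frac{n+1}n\mathbb E\chi_n$, we have
$$\frac{s_{n+2}}{s_n}=1-\frac1{n^2(2n+3)}<1.$$
Hence $s_n\ge1$ for all $n$. ∎

**Lemma 12 (Rescaling a Random Coordinate).** *Let $B$ be a finite set of indices with $\lambda_j>0$, and put $h(B)=\sum_{j\in B}\lambda_j^{-1}$. Let $X\sim\mathcal N(0,\operatorname{diag}(\lambda_j)_{j\in B})$. Independently, choose $J\in B$ with probabilities $p_j=1/(\lambda_jh(B))$. For fixed $R\ge0$, let $X^R$ be $X$ with coordinate $J$ multiplied by $R$. Then, with $\varepsilon=R^2-1$,*
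$$\mathbb W_2^2(X^R,X)\le\frac{4(\varepsilon^2+|B|\varepsilon^4)}{h(B)}.$$

*Proof.* The defining coupling costs $(R-1)^2\sum_jp_j\lambda_j\le\varepsilon^2|B|/h(B)$. This suffices when $|\varepsilon|>1/2$.

Suppose $|\varepsilon|\le1/2$, and let $L$ be the density of $\mathcal N(0,R^2)$ with respect to $\mathcal N(0,1)$. For a standard Gaussian $g$,
$$\|L(g)-1\|_2^2=(1-\varepsilon^2)^{-1/2}-1\le\varepsilon^2.$$
Let $\varphi\in C^1$ satisfy $\mathbb E\|\nabla\varphi(X)\|^2\le1$. Applying the Gaussian Poincaré inequality in coordinate $j$ to the $j$-th term gives
$$
\begin{aligned}
|\mathbb E\varphi(X^R)-\mathbb E\varphi(X)|
&=\Big|\sum_jp_j\,\mathbb E\big[\varphi(X)\big(L(X_j/\sqrt{\lambda_j})-1\big)\big]\Big|\\
&\le|\varepsilon|\sum_jp_j\sqrt{\lambda_j}\,\|\partial_j\varphi(X)\|_2
\le|\varepsilon|\Big(\sum_jp_j^2\lambda_j\Big)^{1/2}.
\end{aligned}
$$
The last sum equals $1/h(B)$, so (F2) completes the proof. ∎

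## Appendix B. Proofs

### B.1 Proofs of the Results in Section 5

#### Proof of Proposition 3

Each component $q_i$ is supported on an affine space $A_i=u+V$, where $\dim V=n$ and $u\perp V$. Let $P$ be the projection onto $V^\perp$. By interlacing, the covariance of $PG$ has eigenvalues $\lambda_j'\ge\lambda_{n+j}$. Therefore
$$\mathbb W_2^2(q_i,G)\ge\mathbb E\operatorname{dist}(G,A_i)^2=\|u\|^2+\operatorname{tr}(P\Lambda)\ge T_n.\tag{7}$$
Averaging proves the first claim.

For the second claim, assume $\lambda_{n+k}>0$, since otherwise it is trivial. For $t>0$, Gaussian integration gives $\mathbb Ee^{-t\|PG-u\|^2}\le\prod_j(1+2t\lambda'_j)^{-1/2}$. Also $\mathbb W_2^2(q,G)\ge\mathbb E\min_i\operatorname{dist}(G,A_i)^2$. By Jensen's inequality,
$$e^{-t\mathbb W_2^2(q,G)}\le\sum_i\mathbb Ee^{-t\operatorname{dist}(G,A_i)^2}\le M\prod_{j>n}(1+2t\lambda_j)^{-1/2}.$$
Take $2t=1/\lambda_{n+k}$ and use $\log(1+x)\ge(\log2)\min\{x,1\}$. This yields
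$$\mathbb W_2^2(q,G)\ge\lambda_{n+k}(k\log2-2\log M)+(\log2)T_{n+k},$$
and the first term is nonnegative. ∎

#### Proof of Corollary 4

With deterministic hidden layers, $q$ is the law of $f$ and $\hat{\mathbb W}_2=0$. By Proposition 3, the infimum of the objective is therefore $(1-\beta)\sqrt{T_n}$. Along any minimizing sequence, $\hat{\mathbb W}_2\to0$ and $\mathbb{MW}_2^2(q,G)\to T_n$.

On the set of Gaussians $p$ of rank at most $n$, put $\Psi(p)=\mathbb W_2^2(p,G)-T_n\ge0$. Since $\lambda_n>\lambda_{n+1}$, equality in (7) forces $u=0$ and $V=\operatorname{span}(e_1,\dots,e_n)$. It also forces the optimal coupling to be the projection onto $V$. So $\Psi$ vanishes only at the law of $G_{\le n}$.

Closed bounded subsets of this set are compact, $\Psi$ is continuous, and $\Psi(p)/\mathbb W_2^2(p,G_{\le n})\to1$ at infinity. Hence for every $\eta>0$ there is $C_\eta$ with
$$\mathbb W_2^2(p,G_{\le n})\le\eta+C_\eta\Psi(p).$$
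Averaging over the components and using (F1) gives $\mathbb W_2(q,G_{\le n})\to0$. Since $\mathbb W_2(f,q)\le\hat{\mathbb W}_2\to0$, the claim follows. ∎

### B.2 Proofs of the Results in Section 6

#### Proof of Theorem 5 and Remark 6

*Step 1: the lower bound.* Let $f=\sum_ia_i\phi_i$ with $a=z+\mu$ for a fixed vector $\mu$, and put $N=n+\|\mu\|^2/2$. Theorem 5 is the case $\mu=0$, and Remark 6 is the case $\mu=\Sigma^{-1/2}\bar w$. Fix any coupling of $f$ and $G$, and extend it by gluing to a joint law of $(z,\phi,G)$.

Define $\zeta=\langle z,a\rangle-n$ and the operator $\mathcal D=\langle a,\nabla_z\rangle$. For every polynomial $P$ in $z$, integration by parts gives
$$\mathbb E[\zeta P]=\mathbb E[\mathcal DP].\tag{8}$$
The variable $\mathcal D\zeta=2\|z\|^2+3\langle\mu,z\rangle+\|\mu\|^2$ has mean $2N$ and variance at most $18N$. By (8), $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=2N$.

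Put $t_j=\frac12\mathbb E[\zeta g_j^2]$. The variables $(g_j^2-1)/\sqrt2$ are orthonormal, so Bessel's inequality gives
$$\sum_jt_j^2\le N.\tag{9}$$

Fix $j$ with $\lambda_j>0$. Let $Y$ be the $L^2$ projection of $g_j$ onto the span of $Y_j$, and let $\delta=\|g_j-Y\|_2$. Then $\|Y\|_2\le1$ and $\delta\le\|g_j-Y_j\|_2$. Moreover, $Y=\langle u,a\rangle$ for a random vector $u$ independent of $z$, so $\mathcal D(Y^2)=2Y^2$.

Set $\psi=\zeta-2$. Applying (8) conditionally on $u$, first to $Y^2$ and then to $\psi Y^2$, gives
$$\mathbb E[\psi Y^2]=0,\qquad\mathbb E[\psi^2Y^2]=\mathbb E[Y^2\mathcal D\zeta]\le2N+6\sqrt N.\tag{10}$$
The inequality uses Cauchy–Schwarz given $u$ and the Gaussian bound $\operatorname{Var}(Y^2\mid u)\le2\,\mathbb E[Y^2\mid u]^2$.

By (F4), $\|\psi\|_8\le C\sqrt N$. Hölder's inequality then gives $\|\psi^2g_j\|_2\le CN$. Applied conditionally on $u$, it also gives $\|\psi^2Y\|_2\le CN$. Hence, if $\delta\le N^{-1/2}$,
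$$\|\psi g_j\|_2^2\le\|\psi Y\|_2^2+\delta\,\|\psi^2(g_j+Y)\|_2\le2N+C\sqrt N .$$
Since $\mathbb E[\psi g_j^2]=2(t_j-1)$, it follows from (10) that
$$2|1-t_j|=\big|\mathbb E[\psi(g_j+Y)(g_j-Y)]\big|\le2\delta\sqrt{2N+C\sqrt N}.$$

Let $\bar t_j$ be the point of $[0,1]$ nearest to $t_j$. We have shown that
$$\delta^2\ge\frac{(1-\bar t_j)^2}{2N+C\sqrt N}$$
when $\delta\le N^{-1/2}$, and this inequality is trivial otherwise. The $\bar t_j$ also satisfy (9). Summing in (1) gives $\mathbb E\|f-G\|^2\ge E_N/(2N+C\sqrt N)$.

*Step 2: the upper bound in (4).* Put $\alpha=\mathbb E\chi_n/n$. With the features (6), $f$ has the law of
$$\sum_{i\le n}\sqrt{\lambda_i}\,z_ie_i+\alpha\|z\|\,G_{>n},$$
where $G_{>n}$ is independent of $z$. Couple $f$ to $G$ by using this same $G_{>n}$ and taking $g_i=z_i$ for $i\le n$. By Lemma 11, the cost is
$$T_n\,\mathbb E(\alpha\chi_n-1)^2=T_n\frac{\operatorname{Var}\chi_n}n\le\frac{T_n}{2n}.$$

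*Step 3: $\Delta_n^2\le CS_n/n$.* The integers $k\ge1$ with $k/h_n<\lambda_{n+k}$ form an initial segment $\{1,\dots,r\}$. Since $h_n\le n/\lambda_n$, we have $r<n$, and
$$S_n=\frac{r(r+1)}{2h_n}+T_{n+r}.$$
If $r=0$, Step 2 applies. Otherwise $n\ge2$, and we put $m=\lfloor n/2\rfloor\ge n/3$.

Partition $\{m+1,\dots,n+r\}$ into its residue classes $B_1,\dots,B_r$ modulo $r$. Each class has at most $n$ elements. Fix $k$. For every $j\in(m,n]$ there is $j'\in B_k$ with $j\le j'<j+r$, and each $j'$ arises at most $r$ times. Since $\lambda_j^{-1}$ is nondecreasing,
$$h(B_k)\ge\frac1r\sum_{m<j\le n}\frac1{\lambda_j}\ge\frac{h_n}{2r}.\tag{11}$$

Choose indices $J_k\in B_k$ independently, as in Lemma 12. The set $K=\{1,\dots,n+r\}\setminus\{J_1,\dots,J_r\}$ has $n$ elements. With independent standard Gaussians $\xi_{ij}$, define
$$\phi_i=\sqrt{\lambda_i}\,e_i+\frac1{\sqrt m}\sum_{j\notin K}\sqrt{\lambda_j}\,\xi_{ij}e_j\qquad(i\le m).$$
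The other $n-m$ features are the functions $\sqrt{\lambda_j}e_j$ with $j\in K$ and $j>m$, in increasing order of $j$.

The first $m$ whitened coordinates of $f$ are $z_1,\dots,z_m$. Condition on them, and put $R^2=m^{-1}\sum_{i\le m}z_i^2$ and $\varepsilon=R^2-1$. Given also $K$, the other whitened coordinates are independent centered Gaussians, with variance $1$ on $K$ and $R^2$ off $K$.

Now average over $K$. The blocks $B_k$ remain independent, and each has the law of $X^R$ in Lemma 12. The part beyond $n+r$ is independent of them and has the law of $RG_{>n+r}$. Using (F1), Lemma 12, (11) and $(R-1)^2\le\varepsilon^2$, we obtain
$$\mathbb W_2^2(f,G)\le\frac{8r^2}{h_n}\,\mathbb E[\varepsilon^2+n\varepsilon^4]+T_{n+r}\,\mathbb E\varepsilon^2 .$$
Here $\mathbb E\varepsilon^2=2/m$ and $\mathbb E\varepsilon^4=12(m+4)/m^3\le60/m^2$. So the right side is at most $CS_n/n$.

*Step 4: $S_n\le64E_n$.* Let $(t_j)$ be feasible for $E_n$, and let $s$ be the number of $j>n$ with $t_j\ge1/2$. Then
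$$2\sum_{j\le n}(1-t_j)\ge\sum_{j\le n}(1-t_j^2)\ge\sum_{j>n}t_j^2\ge\frac s4 .$$
Use Cauchy–Schwarz for $j\le n$ and the monotonicity of $\lambda_j$ for $j>n$. This gives
$$\sum_j\lambda_j(1-t_j)^2\ge\frac{s^2}{64h_n}+\frac{T_{n+s}}4\ge\frac{S_n}{64},$$
because $S_n\le s^2/h_n+T_{n+s}$.

Steps 1, 3 and 4 together prove (5). ∎

#### Proof of Corollary 7

For $\kappa>0$ and all $t$, we have $\lambda(1-t)^2+\kappa t^2\ge\kappa\lambda/(\lambda+\kappa)$. Hence
$$E_n\ge\kappa\Big(\sum_j\frac{\lambda_j}{\lambda_j+\kappa}-n\Big).\tag{12}$$

(a) Normalize so that $\lambda_j\sim j^{-b}$, which gives $T_n\sim n^{1-b}/(b-1)$. Let $\gamma=\Gamma(1+\frac1b)\Gamma(2-\frac1b)$ and $\kappa=(\gamma/n)^b$. The sum in (12) is asymptotic to
$$\frac n\gamma\int_0^\infty\frac{ds}{1+s^b}=\frac{nb}{b-1}.$$
Thus $E_n\ge(\gamma^b-o(1))T_n$, and (4) applies. The function $x\mapsto\log[\Gamma(1+x)\Gamma(2-x)]$ is convex, vanishes at $0$, and has derivative $-1$ there. Hence $b\log\gamma\ge-1$.

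(b) Splitting (12) at $j=n$ gives $E_n\ge T_n(1-T_n/\kappa)-\kappa^2h_n$. For $\kappa=T_n(h_nT_n)^{-1/3}$, the right side equals $T_n\big(1-2(h_nT_n)^{1/3}\big)$. Now apply (4). ∎

### B.3 Proofs of the Results in Section 7

#### Proof of Theorem 8: Lower Bound

We show that every coupling satisfies
$$\sum_{j\le m}\|Y_j-g_j\|_2^2\ge\frac{c\,m\min\{m,n\}}{n^2}\qquad\text{whenever }m\ge2\text{ and }\lambda_m>0.\tag{13}$$
The right side is at least $cn^{-2}\sum_{j=2}^m\min\{j,n\}$. Multiplying (13) by $\lambda_m-\lambda_{m+1}$, summing over $m$ and using (1) then gives the lower bound.

Write $Y=(Y_1,\dots,Y_m)=\sum_iz_iv_i$, where the $v_i\in\mathbb R^m$ are i.i.d. given a σ-field $\mathcal F$. We may assume that $Y$ is not almost surely zero, since (13) is then trivial. Let
$$A=\sum_iv_iv_i^T,\qquad\Xi_i=v_iv_i^T-\frac{\|v_i\|^2}mI,\qquad A^\circ=\sum_i\Xi_i .$$
Ratios with denominator $\operatorname{tr}A$ are read as zero when $A=0$.

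*The conditional covariance is anisotropic.* For $i\ne k$ and $s>0$,
$$\mathbb E\big[\langle\Xi_i,\Xi_k\rangle e^{-s\operatorname{tr}A}\mid\mathcal F\big]=\big\|\mathbb E[\Xi_1e^{-s\|v_1\|^2}\mid\mathcal F]\big\|_F^2\ \mathbb E[e^{-s\|v_1\|^2}\mid\mathcal F]^{n-2}\ge0 .$$
Integrating over $s$ gives $\mathbb E[\langle\Xi_i,\Xi_k\rangle/\operatorname{tr}A]\ge0$. Fubini's theorem applies because $|\langle\Xi_i,\Xi_k\rangle|\le(\operatorname{tr}A)^2$ and $\mathbb E\operatorname{tr}A<\infty$. Since $\|\Xi_i\|_F^2=(1-1/m)\|v_i\|^4$, we obtain
$$\mathbb E\frac{\|A^\circ\|_F^2}{\operatorname{tr}A}\ge\frac12\,\mathbb E\frac{\sum_i\|v_i\|^4}{\operatorname{tr}A}\ge\frac{\mathbb E\operatorname{tr}A}{2n}.\tag{14}$$

*Anisotropy makes the radius fluctuate.* The radius $\|Y\|$ has the law of $\chi_mU$, where $U=(\theta^TA\theta)^{1/2}$, $\theta$ is uniform on the unit sphere, and $\chi_m,\theta,A$ are independent.

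Condition on $A$, and let $U'$ be an independent copy of $U$. For $\xi\sim\mathcal N(0,I_m)$, Jensen's inequality and (F4) give
$$\mathbb E|U^2-U'^2|\ge\mathbb E|\theta^TA^\circ\theta|=\frac{\mathbb E|\xi^TA^\circ\xi|}m\ge\frac{\sqrt2\,\|A^\circ\|_F}{9m}.$$
By Cauchy–Schwarz, the square of the left side is at most $8\operatorname{Var}(U\mid A)\operatorname{tr}A/m$. Hence
$$\operatorname{Var}(U\mid A)\ge\frac{\|A^\circ\|_F^2}{324\,m\operatorname{tr}A}.$$
Since $\mathbb EU^2=\mathbb E\operatorname{tr}A/m$, (14) gives $\operatorname{Var}U\ge\mathbb EU^2/(648n)$.

Write $\rho(V)=\operatorname{Var}V/\mathbb EV^2$. By Lemma 11, $\rho_m:=\rho(\chi_m)\le1/(2m)$. The quantity $1-\rho$ is multiplicative over independent factors, so
$$\rho(\|Y\|)=\rho_m+(1-\rho_m)\rho(U)\ge\rho_m+x,\qquad x=\frac1{1296\,n}.$$

*Comparison with the target.* Let $V_1$ and $V_2$ be the variables $\|(g_1,\dots,g_m)\|$ and $\|Y\|$, normalized to be unit vectors in $L^2$. Each is at the same distance $\delta$ from the line spanned by the other. By the reverse triangle inequality, the left side of (13) is at least $m\delta^2$.

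Standard deviation is a seminorm dominated by the $L^2$ norm, so $\sqrt{\rho(V_2)}\le\sqrt{\rho(V_1)}+\delta$. Therefore
$$m\delta^2\ge m\big(\sqrt{\rho_m+x}-\sqrt{\rho_m}\big)^2\ge\frac{mx^2}{4(\rho_m+x)}\ge\frac{c\,m\min\{m,n\}}{n^2}.$$
This proves (13). ∎

#### Proof of Theorem 8: Upper Bound

Take $\phi_i=n^{-1/2}(\sqrt{\lambda_1}e_1+G^{(i)}_{>1})$ and put $R=\|z\|/\sqrt n$. The whitened coordinates can be written as
$$Y_1=R\sqrt n\,\theta_1\sim\mathcal N(0,1),\qquad Y_j=R\xi_j\quad(j\ge2).$$
Here $\theta_1$ is one coordinate of a uniform unit vector in $\mathbb R^n$, the $\xi_j$ are standard Gaussians, and $R,\theta_1,\xi_2,\xi_3,\dots$ are independent.

We use the Knothe–Rosenblatt coupling. Set $g_1=Y_1$. For $j\ge2$, obtain $g_j$ by monotonically transporting the conditional law of $Y_j$ given $Y_{<j}$ to $\mathcal N(0,1)$. The $g_j$ are then independent standard Gaussians.

Integration by parts in $\xi_j$ shows that this conditional law satisfies the hypothesis of (F3) with $\tau=\mathbb E[R^2\mid Y_{\le j}]$. Thus
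$$\|Y_j-g_j\|_2^2\le\frac{\mathbb Ew_j^2}{n^2},\qquad w_j=\mathbb E\big[\|z\|^2-n\mid Y_{\le j}\big].$$
Always $\mathbb Ew_j^2\le2n$. For $n\le5$ and $j\ge2$, this is at most $5\min\{j,n\}$.

For $n\ge6$, define
$$\zeta_j=(n-3)\frac{\theta_1^2}{1-\theta_1^2}-1+\sum_{l=2}^j(\xi_l^2-1).$$
The density of $\theta_1$ is proportional to $(1-s^2)^{(n-3)/2}$. For $\varphi\in C_c^\infty(\mathbb R^j)$, integrate by parts first in $R$, and then instead in $\theta_1,\xi_2,\dots,\xi_j$. This gives
$$\mathbb E[(\|z\|^2-n)\varphi(Y_{\le j})]=\mathbb E\langle Y_{\le j},\nabla\varphi(Y_{\le j})\rangle=\mathbb E[\zeta_j\varphi(Y_{\le j})].$$
Hence $w_j=\mathbb E[\zeta_j\mid Y_{\le j}]$. The variable $\theta_1^2/(1-\theta_1^2)$ is a ratio of independent $\chi_1^2$ and $\chi_{n-1}^2$ variables, so
$$\mathbb Ew_j^2\le\mathbb E\zeta_j^2=\frac{3(n-3)}{n-5}-1+2(j-1)\le2j+6\le5j .$$
In all cases $\mathbb Ew_j^2\le5\min\{j,n\}$. Equality in (1) completes the proof. ∎

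### B.4 Proofs of the Results in Section 8

If $f$ and $f'$ have features $\phi$ and $\phi'$ defined on one probability space, then using the same $z$ gives
$$\mathbb W_2^2(f,f')\le\sum_i\mathbb E\|\phi_i-\phi_i'\|^2.\tag{15}$$
It therefore suffices to approximate features in mean square.

#### Proof of Theorem 10(a)

Take a prior within $\epsilon/2$ of the optimum. Since $H^n$ is Polish, its features have the law of $F(\cdot,\xi)$ for one standard Gaussian $\xi$ and some square-integrable $F:\mathcal X\times\mathbb R\to\mathbb R^n$. Bounded continuous functions are dense in this $L^2$ space. So we may replace $F$ by $B\tanh F_1$, where $F_1$ is continuous and $B$ is a constant.

Let the first hidden layer compute $(\tanh x,\tanh\xi)$, with $\xi$ entering as a Gaussian bias. This map is a homeomorphism onto its image. By Kidger and Lyons (2020, Theorem 3.2), deep tanh networks with $k$ inputs, $n$ affine outputs and width $k+n+2$ are uniformly dense in the continuous maps on any compact set. Taking $k=d+1$, we obtain networks that converge to $F_1$ uniformly on each set $\mathcal X\times[-L,L]$.

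Use their outputs as the pre-activations of a last hidden layer with $n$ neurons. Give the output weights the law $\mathcal N(0,B^2I_n)$ and set the output bias to zero. The features converge in mean square by bounded convergence, and (15) applies. ∎

#### Proof of Theorem 10(b)

Here $\lambda_j\asymp j^{-b}$ with $b=1+2\nu/d>2$. Counting the output bias, the networks in question are priors of width $n+1$. Theorem 5 gives the lower bound, of order $n^{-b/2}=n^{-\nu/d-1/2}$. We now construct a matching network.

*The features.* Let $m=L^d$ for an integer $L\ge2$. Split the frequencies into the bands
$$\Omega_0=\{|\omega|_\infty<L\},\qquad\Omega_l=\{2^{l-1}L\le|\omega|_\infty<2^lL\}\quad(l\ge1).$$
The corresponding parts $G_l$ of $G$ are independent and orthogonal. For $l\ge1$, $\mathbb E\|G_l\|^2=O((2^{dl}m)^{1-b})$.

Represent $G_0$ exactly by $O(m)$ deterministic features. Put $n_l=\lfloor m2^{-dbl/2}\rfloor$. For each $l\ge1$ with $n_l\ge1$, add $n_l$ independent copies of $G_l/\sqrt{n_l}$ as features. Discard the other bands, all of which satisfy $2^{dl}>m^{2/b}$.

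This uses $O(m)$ features. In the resulting prior, each retained band $l\ge1$ is multiplied by an independent factor $\chi_{n_l}/\sqrt{n_l}$. Since $b>2$, the squared error is at most
$$\sum_{l\ge1:\,n_l\ge1}\frac{2\,\mathbb E\|G_l\|^2}{n_l}+\sum_{l:\,n_l=0}\mathbb E\|G_l\|^2
=O\Big(m^{-b}\sum_l2^{dl(1-b/2)}+m^{(1+2/b)(1-b)}\Big)=O(m^{-b}).$$

*A circuit of width $O(m)$.* We use the fact that a layer of width $m$ holds $m^2$ coefficients, as Daubechies et al. (2022) do for splines. Write each frequency as $\omega=\omega'+\omega''$, with $\omega'\in\{0,\dots,L-1\}^d$ and $\omega''\in L\mathbb Z^d$. A copy of $G_l$ equals
$$\operatorname{Re}\sum_{\omega''}e^{\mathrm i\omega''\cdot x}\Big(\sum_{\omega':\ \omega'+\omega''\in\Omega_l}\sigma_{\omega'+\omega''}\,\eta_{\omega'+\omega''}\,e^{\mathrm i\omega'\cdot x}\Big).$$
This expression has $O(2^{dl})$ inner sums. Over all copies and bands, there are $O(\sum_ln_l2^{dl})=O(m)$ inner sums.

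Only $O(m)$ exponentials occur, including those for $G_0$, and their frequencies are polynomially bounded in $m$. Repeated squaring computes all of them from the input in $O(\log m)$ stages of width $O(m)$. One affine stage with jointly Gaussian coefficients then computes all inner sums and carries the exponentials forward. A stage of products and a deterministic affine stage produce the features. We end with a stage that copies them.

*From the circuit to a tanh network.* Write each real product as $uv=((u+v)^2-(u-v)^2)/4$. Replace squares and copies, respectively, by
$$\frac{\tanh(1+su)+\tanh(1-su)-2\tanh1}{s^2\tanh''(1)}\qquad\text{and}\qquad\frac{\tanh(su)}s .$$
As $s\to0$, these converge locally uniformly to $u^2$ and $u$. Their absolute values are at most $Cu^2$ and $|u|$. The computed features therefore converge pointwise and are dominated by a fixed polynomial in the absolute values of the Gaussian coefficients. So they converge in mean square.

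Merge adjacent affine maps. This gives a tanh network of width $O(m)$ and depth $O(\log m)$, with one Gaussian hidden layer and all other hidden layers deterministic. The last factor $1/s$ is absorbed into the variance of the output weights.

Finally, for large $n$, take $L$ as large as the width $n$ allows, so that $m\asymp n$. Choosing $s$ small and applying (15) gives error $O(n^{-b/2})$. ∎
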